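# A Simple Proof for Rent-or-Buy with Expert Advice

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the ski rental problem with predictions from $k$ experts, one of whom is correct. Gollapudi and Panigrahi (2019) showed that the best deterministic competitive ratio is the $k$-acci constant. We derive their theorem from a one-line identity, using an algorithm that has no parameters and needs no partition of the time axis. The method also gives short proofs of the tight bounds for inexact predictions and for robust algorithms, which their paper states without proof.

## 1. Introduction

A decision to rent or to buy must usually be made before the length of use is known. Forecasts can help, but there are often several of them, and they may disagree. Gollapudi and Panigrahi (2019), henceforth GP, determined the exact price of this disagreement. Their main theorem (Theorems 3 and 4 of their paper) says that if one of $k$ predictions is correct, then the optimal deterministic ratio is the positive root $\eta_k$ of

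$$\frac1\eta+\frac1{\eta^2}+\dots+\frac1{\eta^k}=1. \tag{1}$$

The left side is strictly decreasing, at least $1$ at $\eta=1$, and less than $1$ at $\eta=2$. So the root is unique and lies in $[1,2)$. In this paper, we give a simpler proof of this theorem for every $k$.

**The ski rental problem.** Renting costs $1$ per unit of time, and buying costs $b$. By scaling, we take $b=1$. The season has an unknown length $x\ge0$, and the offline optimum is $\mathsf{opt}=\min(x,1)$. The algorithm receives predictions $0\le a_1\le\dots\le a_k$ of $x$. It learns nothing more until the season ends, so a deterministic algorithm amounts to a choice of buying time $t\in[0,\infty]$. It pays

$$\mathsf{alg}=x\ \text{ if } x\le t,\qquad \mathsf{alg}=1+t\ \text{ if } x>t.$$

**Consistency and robustness.** The prediction error is $\Delta=\min_j|x-a_j|$. An algorithm is *$\alpha$-consistent* if $\mathsf{alg}\le\alpha\cdot\mathsf{opt}$ whenever $\Delta=0$. It is *$\beta$-robust* if $\mathsf{alg}\le\beta\cdot\mathsf{opt}$ always.

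**Related work.** Without predictions, the optimal ratio is $2$ for deterministic algorithms (Karlin et al., 1988) and $e/(e-1)$ for randomized ones (Karlin et al., 1994). Consistency and robustness come from Lykouris and Vassilvitskii (2018) and Kumar et al. (2018), the latter treating ski rental with one prediction. Multiple predictions have since been studied for multi-shop ski rental (Wang et al., 2020), covering problems (Anand et al., 2022) and metrical task systems (Antoniadis et al., 2023), with guarantees of a different kind.

Epstein and Zebedat-Haider (2015) studied seasons with a bounded number of days and varying daily rents, and obtained optimal ratios that tend to $2$. The gaps between predictions can be read as such rents, announced in advance, so the two models are closely related. We use none of their results.

The only earlier proof we know of the $k$-expert theorem is GP's. It solves a system of equations for $k-1$ breakpoints, which cut $[0,1)$ into $k$ segments. The algorithm buys at the start of the first segment that contains no prediction. If there is no such segment, a counting argument shows that renting is optimal. The lower bound places predictions at the breakpoints and argues that other buying times are dominated.

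**Our contributions.**

- We remove the breakpoints, their system of equations, the segments and the counting argument from the upper bound. The predictions themselves offer $k$ buying times, and our algorithm takes the best one. The ratios $r_1,\dots,r_k$ of these options satisfy Eq. (1) with the powers of $\eta$ replaced by products of the $r_i$, so the smallest is at most $\eta_k$. The lower bound is the case of equality. (Section 2)
- Changing the candidate buying times handles non-zero error, and changing one initial value handles robustness. This proves GP's Theorems 6–9, whose proofs they defer, and corrects an exponent in the last two. (Sections 3 and 4)

Several ingredients are GP's. Our rule extends their two-expert rule, which they replace by breakpoints for general $k$. Their closed form for the breakpoints is the equal-ratio case of our identity, and our hard instance is theirs. The simplification comes from using the identity for arbitrary predictions, where the ratios are unequal.

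## 2. Exact Predictions: One Expert is Correct

Consider first two experts with $a_1<1\le a_2$. Buying at time $0$ risks the ratio $1/a_1$. Waiting until the first expert is refuted risks the ratio $1+a_1$. The natural choice is the smaller risk, and we make the same choice for $k$ experts. Let

$$c_0=0,\qquad c_i=\min(a_i,1),\qquad r_i=\frac{1+c_{i-1}}{c_i}\qquad(1\le i\le k).$$

Thus $c_i$ is the optimal cost if expert $i$ is correct. If $c_i=0$, we set $r_i=\infty$ and $1/r_i=0$.

> **if** $a_k<1$ **then** never buy
>
> **else** choose $i$ minimizing $r_i$, and buy at time $c_{i-1}$

*Figure 1. The minimum-ratio algorithm*

**Theorem 1.** *The algorithm in Fig. 1 is $\eta_k$-consistent.*

*Proof.* If $a_k<1$, then $x<1$ and renting is optimal. Otherwise $c_k=1$, and substituting $c_i=(1+c_{i-1})/r_i$ for $i=k,\dots,1$ gives

$$\frac1{r_k}+\frac1{r_kr_{k-1}}+\dots+\frac1{r_kr_{k-1}\cdots r_1}=1. \tag{2}$$

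By comparison with Eq. (1), the $r_i$ cannot all exceed $\eta_k$. So the chosen index has $r_i\le\eta_k$.

If $x\le c_{i-1}$, then $\mathsf{alg}=x=\mathsf{opt}$. If $x>c_{i-1}$, then $\mathsf{opt}$ is one of the $c_j$ and either exceeds $c_{i-1}$ or equals $1$. Hence $\mathsf{opt}\ge c_i$, and $\mathsf{alg}=1+c_{i-1}=r_ic_i\le\eta_k\cdot\mathsf{opt}$. ☐

For the lower bound, we make all the $r_i$ equal.

**Theorem 2.** *No deterministic algorithm for $k$ experts is $\alpha$-consistent with $\alpha<\eta_k$.*

*Proof.* Take $c_i=\eta_k^{-1}+\dots+\eta_k^{-i}$, so that $c_k=1$ and $1+c_{i-1}=\eta_kc_i$. Let the predictions be $c_1,\dots,c_{k-1},2$, and let $t$ be the buying time. If $t\ge2$, then $x=2$ gives the ratio $2>\eta_k$. Otherwise, let $x=a_i$ be the first prediction greater than $t$. Then $\mathsf{alg}=1+t\ge1+c_{i-1}=\eta_kc_i=\eta_k\cdot\mathsf{opt}$. ☐

This completes the proof of GP's main theorem. The rest of the paper treats its extensions.

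**Remark.** Eq. (2) also shows that $\min_i r_i<\eta_k$ unless every $r_i$ equals $\eta_k$. For $k\ge2$, GP's hard instance is therefore the only one, apart from the value of the largest prediction.

### 2.1. Randomized Buying Times

GP obtain the ratio $4/3$ for two experts and defer the case of general $k$. To settle it, we randomize among the same $k$ buying times. The distributions below adapt the classical ones for discrete ski rental (Karlin et al., 1994).

**Theorem 3.** *Against an oblivious adversary, the optimal consistency ratio in expectation for $k$ experts is $1/(1-q^k)$, where $q=1-1/k$.*

*Proof.* For the upper bound, we may again assume $c_k=1$. Let $d_i=c_i-c_{i-1}$ and $P_i=\prod_{j>i}(1-d_j)$. Then $P_k=1$ and $P_i-P_{i-1}=d_iP_i$. The $d_i$ sum to $1$, so $P_0\le q^k$ by the AM–GM inequality. Buy at time $c_{I-1}$, where $I\in\{1,\dots,k\}$ is drawn with

$$\Pr[I=i]=\frac{d_iP_i}{1-P_0},\qquad\text{so that}\qquad\Pr[I>i]=\frac{1-P_i}{1-P_0}.$$

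Write $\mathsf{opt}=c_j$, taking $j=k$ if $x\ge1$. For each $i\le j$, charge the price $1$ if $I=i$ and the rent $d_i$ if $I>i$. These charges cover the algorithm's cost, so

$$\mathbb E[\mathsf{alg}]\le\sum_{i\le j}\frac{d_iP_i+d_i(1-P_i)}{1-P_0}=\frac{c_j}{1-P_0}\le\frac{\mathsf{opt}}{1-q^k}.$$

The lower bound is trivial for $k=1$. For $k\ge2$, use the predictions $\frac1k,\dots,\frac{k-1}k,2$. Draw $x$ from them so that $\Pr[x>i/k]=q^i$ for $0\le i<k$. Then

$$\mathbb E[\min(x,i/k)]=\frac1k\sum_{j=0}^{i-1}q^j=1-q^i\qquad(0\le i\le k).$$

In particular, $\mathbb E[\mathsf{opt}]=1-q^k$.

Given a buying time $t$, let $i\le k-1$ be the largest integer with $i/k\le t$. The expected rent up to time $i/k$ is $1-q^i$. With probability $q^i$ the season continues. The algorithm then either buys or rents until time $2$, and so pays at least $1$ more. Thus $\mathbb E[\mathsf{alg}]\ge1$ for every $t$, and hence for every distribution of $t$. Some value of $x$ therefore has expected ratio at least $1/(1-q^k)$. ☐

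## 3. Inexact Predictions

When every expert may be wrong, we seek a guarantee $\mathsf{alg}\le\gamma\cdot(\mathsf{opt}+\Delta)$. GP's constant $\gamma_k$ is defined by their Eq. (7), which rearranges to

$$z_1=\frac1\gamma,\qquad z_i=\frac{2+z_{i-1}}{2\gamma-1}\quad(2\le i\le k),\qquad z_k=1. \tag{3}$$

The recurrence makes $z_k$ a continuous, strictly decreasing function of $\gamma\ge1$. It is at least $1$ at $\gamma=1$ and less than $1$ at $\gamma=2$. So there is a unique solution $\gamma_k\in[1,2)$. Also $z_1<\dots<z_k$, since $z_2=\frac{2\gamma+1}{2\gamma-1}z_1$ and the recurrence preserves order.

Following GP, we move the buying times to midpoints, but ours lie between predictions. Let $t_1=0$ and $t_i=(c_{i-1}+c_i)/2$ for $i\ge2$, and redefine $r_i=(1+t_i)/c_i$. If $a_k<1$, never buy. Otherwise, choose $i$ minimizing $r_i$ and buy at time $t_i$.

**Theorem 4.** *This algorithm satisfies $\mathsf{alg}\le\gamma_k\cdot(\mathsf{opt}+\Delta)$.*

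*Proof.* If $a_k<1$, then $\Delta\ge x-1$, so $\mathsf{alg}=x\le\mathsf{opt}+\Delta$. Now let $c_k=1$. If every $r_i$ exceeded $\gamma_k$, we would have $c_1<1/\gamma_k$ and $c_i<(2+c_{i-1})/(2\gamma_k-1)$ for $i\ge2$. Induction would give $c_k<z_k=1$. So the chosen index has $r_i\le\gamma_k$.

If $x\le t_i$, then $\mathsf{alg}=\mathsf{opt}$. Otherwise $\mathsf{alg}=r_ic_i$ and $\mathsf{opt}\ge t_i$, and it suffices to show $\mathsf{opt}+\Delta\ge c_i$. Let $j$ be the best expert. Truncation at $1$ does not increase distances, so $\Delta\ge|\mathsf{opt}-c_j|$. If $j\ge i$, then $\mathsf{opt}+\Delta\ge c_j\ge c_i$. If $j<i$, then $\mathsf{opt}+\Delta\ge2\,\mathsf{opt}-c_j\ge2t_i-c_{i-1}=c_i$. ☐

**Theorem 5.** *If a deterministic algorithm for $k$ experts always satisfies $\mathsf{alg}\le\zeta\cdot(\mathsf{opt}+\Delta)$, then $\zeta\ge\gamma_k$.*

*Proof.* Let the predictions be $z_1,\dots,z_{k-1},2$, so that $c_i=z_i$ and $1+t_i=\gamma_kz_i$ for all $i$. Let $t$ be the buying time. If $t\ge t_k$, then $x=2$ gives $\zeta\ge\min(2,1+t_k)=\gamma_k$.

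Otherwise, $t_i\le t<t_{i+1}$ for some $i<k$. The convex function $f(s)=s+|s-z_i|$ has $f(t_i)=z_i$ and $f(t_{i+1})=z_{i+1}$. Hence $\gamma_kf(s)=1+s$ at both ends of $[t_i,t_{i+1}]$, and convexity gives $\gamma_kf(t)\le1+t$. On the other hand, every $x>t$ has $\mathsf{alg}=1+t$ and $\mathsf{opt}+\Delta\le f(x)$. Letting $x$ decrease to $t$ gives $1+t\le\zeta f(t)$. Since $f(t)>0$, we get $\zeta\ge\gamma_k$. ☐

## 4. Adding Robustness

Fix $\lambda\in(0,1]$. A buying time $t\le1$ has worst-case ratio $1+1/t$, approached as $x$ decreases to $t$. Hence a $(1+1/\lambda)$-robust algorithm cannot buy before time $\lambda$, and every buying time in $[\lambda,1]$ is $(1+1/\lambda)$-robust. This observation underlies the trade-offs of both Kumar et al. (2018) and GP.

Let $\tilde\eta_k$ be the unique positive root of

$$\frac1\eta+\dots+\frac1{\eta^k}+\frac{\lambda}{\eta^k}=1. \tag{4}$$

As with Eq. (1), evaluating at $1$ and $2$ shows that $1\le\tilde\eta_k\le2$. We run the algorithm in Fig. 1 with

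$$c_0=\lambda,\qquad c_i=\max(\lambda,\min(a_i,1)),\qquad r_i=\frac{1+c_{i-1}}{c_i},$$

and with "never buy" replaced by "buy at time $1$".

**Theorem 6.** *This algorithm is $(1+1/\lambda)$-robust and $\tilde\eta_k$-consistent.*

**Remark.** Eq. (4) is equivalent to $\eta=\sum_{j=0}^{k-1}\eta^{-j}+\lambda\eta^{-(k-1)}$. GP's Eq. (12) has $\lambda\eta^{-k}$ as its last term. This appears to be a misprint: their Eqs. (9)–(11), and their value $1+\lambda$ for one expert, agree with Eq. (4).

*Proof of Theorem 6.* The buying time lies in $[\lambda,1]$, which gives robustness. Now suppose some expert is correct. If $a_k<1$, then $\mathsf{alg}=\mathsf{opt}$. Otherwise, Eq. (2) holds with the extra term $\lambda/(r_k\cdots r_1)$ on the left. By Eq. (4), the chosen index has $r_i\le\tilde\eta_k$.

If $x\le c_{i-1}$, then $\mathsf{alg}=\mathsf{opt}$. If $x>c_{i-1}$, then $x>\lambda$, so $\mathsf{opt}$ is still one of the $c_j$. As in Theorem 1, $\mathsf{opt}\ge c_i$ and $\mathsf{alg}=r_ic_i\le\tilde\eta_k\cdot\mathsf{opt}$. ☐

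**Theorem 7.** *No deterministic $(1+1/\lambda)$-robust algorithm for $k$ experts is $\alpha$-consistent with $\alpha<\tilde\eta_k$.*

*Proof.* Let $c_0=\lambda$ and $c_i=(1+c_{i-1})/\tilde\eta_k$, so that $c_k=1$ by Eq. (4). Iterates of an increasing map form a monotone sequence, and this one is nondecreasing because $c_0\le c_k$. Let the predictions be $c_1,\dots,c_{k-1},2$. Robustness forces a buying time $t\ge c_0$. If $t\ge2$, then $x=2$ gives the ratio $2\ge\tilde\eta_k$. Otherwise, the first prediction $x=a_i$ greater than $t$ gives $\mathsf{alg}\ge1+c_{i-1}=\tilde\eta_k\cdot\mathsf{opt}$. ☐

## 5. Conclusions

The $k$-acci constant arises because the skier's $k$ natural options have ratios tied together by Eq. (2). Choosing the best option is worst-case optimal, and the adversary's best reply is to make all the options equally bad. None of the resulting algorithms needs to compute the constant that it achieves. It would be interesting to find a similar identity for rent-or-buy problems with several purchase options.
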